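\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\epsilon}
\newcommand{\Lap}{\mathrm{Lap}}
\title{\bf A Coding Theorem for Personalized Federated Learning\\ with Private and Opt-Out Clients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated learning with heterogeneous differential privacy (DP), most clients require privacy, a few opt out, and every client wants an accurate personalized model. In the Bayesian linear model it is known how to decode optimally once Gaussian noise has been added. We determine the optimum over \emph{all} protocols. Let the dimension be $d\to\infty$, and let $N\asymp\sqrt d$ clients require $(\eps,\delta)$-DP with polynomially small $\delta\le 1/d$. For an arbitrary i.i.d.\ prior and coordinatewise loss, the optimal Bayes risk converges to that of the best scalar channel whose \emph{average} Fisher information is at most $(Nm(\eps))^2/d$, where
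\[
m(\eps)=2\sinh(\eps)\,\varphi\big(\Phi^{-1}(1/(1+e^\eps))\big).
\]
The lower bound allows a separate message to each client. It is attained by a polynomial-time algorithm with one broadcast, which is private on all inputs and reweights each client according to its realized privacy loss. The limit has no $\log(1/\delta)$ factor, so the Gaussian mechanism is suboptimal by an unbounded factor. For a Gaussian prior we obtain the risks in closed form, and find that opting out helps every party except the client who opts out. With several finite privacy levels, our bounds meet in the high-privacy limit.
\end{abstract}

\section{Introduction}
Clients in federated learning (FL) differ both in their data and in the privacy they require. Aldaghri, Mahdavifar and Beirami \cite{amb} studied the two kinds of heterogeneity together, in the Bayesian regression model of \cite{ditto}. Their algorithm, \textsc{FedHDP}, protects private clients with Gaussian noise, gives more weight to clients who opt out, and lets each client shrink its own estimate towards the global model. They proved that this is Bayes optimal given the noisy updates. That statement fixes the mechanism and the prior. It leaves open what the best trade-off between privacy and personalized accuracy is, and whether one global model is enough to reach it.

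Later work on heterogeneous DP obtained minimax rates and optimal affine weights for mean estimation \cite{fallah,cmc,dongge}, and bounded the gain over a uniform budget \cite{cz}. In high dimension, fingerprinting arguments show that at least order $\sqrt d/\eps$ clients are needed \cite{buv,dssuv}. For worst-case data the right order is $\sqrt{d\log(1/\delta)}/\eps$ \cite{su}, which the Gaussian mechanism attains. For Gaussian data the logarithmic factor can be avoided by algorithms that use at least order $d/\eps$ samples \cite{hkmn}, and private posterior means under a Gaussian prior are studied in \cite{cdmm}. Sharp constants are known within families of additive noise \cite{dsz,schrod,wbp}. Fisher information appears as the cost of privacy in \cite{dsz,schrod}, and \cite{dsz,wbp} find Gaussian noise asymptotically optimal within their families. We are not aware of an earlier characterization of the optimal Bayes risk over all $(\eps,\delta)$-DP mechanisms for general priors.

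Personalization raises a separate question. A server may publish one message \cite{hhrrw}, or address each client separately under joint DP \cite{kpru}. The second architecture can be far stronger when clients have different tasks \cite{absu}, so a lower bound for personalized FL has to cover it.

\subsection*{Organization \& Contributions}
\begin{itemize}
\itemsep0em
\item Section \ref{sec:setup} defines the model, the admissible protocols and the objective.
\item Section \ref{sec:main} states the main result, a single-letter formula for the optimal risk (Theorem \ref{thm:main}). We evaluate it for the server and the clients, and extend it to several privacy levels.
\item Section \ref{sec:alg} presents \textsc{FedSteer}, the algorithm that attains the formula. Complete proofs are in the appendices.
\end{itemize}

\section{Privacy Guarantees and Objectives}\label{sec:setup}
\textbf{Model:} We use the orthogonal-design regression model of \cite{amb}, with a general prior. The global parameter $\theta\in\mathbb{R}^d$ has i.i.d.\ coordinates with a fixed law $\pi$. The parameter of client $j$ and its least-squares estimate are
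\[
\theta_j=\theta+\cN(0,\tau^2I_d),\qquad x_j=\theta_j+\cN(0,\alpha^2I_d),
\]
with independent noises. We scale so that $\alpha^2+\tau^2=1$, and call the sufficient statistic $x_j$ the client's record. A fixed number $n_0\ge0$ of clients opt out, and $u$ denotes their records. There are $N$ private clients. The index $k$ always denotes a coordinate.

\textbf{Privacy guarantees:} A protocol is any randomized map from the records to one output for the server and one for each client. As in \cite{amb}, the server is trusted, privacy choices are public, and a client's data is compared with the empty dataset $\bot$. Client $i$ has $(\eps,\delta)$-DP if, for every input $x$, the input $x'$ obtained by setting $x_i=\bot$ satisfies
\[
\Pr_x(O)\le e^\eps\Pr_{x'}(O)+\delta\quad\text{and}\quad\Pr_{x'}(O)\le e^\eps\Pr_x(O)+\delta
\]
for every event $O$ about the outputs of all parties other than $i$. This is joint DP. The inputs are arbitrary and need not come from the model. In a \emph{broadcast} protocol, the server publishes one message that satisfies these inequalities, and each client computes its output from that message and its own record.

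\textbf{Objectives:} Each party outputs one action per coordinate. The server's target is $\theta$ and client $j$'s target is $\theta_j$. A party's risk is its expected loss $\ell(\text{target},\text{action})$, averaged over coordinates. We allow any finite action set with a nonnegative loss that is integrable for each action. We also allow squared error if $\pi$ has a finite second moment. For fixed nonnegative weights, the objective is
\[
\cR=\omega_{\rm s}R_{\rm s}+\omega_{\rm np}R_{\rm np}+\omega_{\rm p}R_{\rm p},
\]
where $R_{\rm s}$ is the server's risk and $R_{\rm np},R_{\rm p}$ are the average risks of the opt-out and private clients.

\section{Analyzing the Optimal Trade-off}\label{sec:main}
\subsection{A Single-Letter Formula}
Consider a single coordinate $(\theta,u)$ of the model. A \emph{channel} is a kernel $W(y|\theta,u)$ onto a finite alphabet that is bounded away from zero and has three uniformly bounded derivatives in $\theta$. Its Fisher information and its cost are
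\[
I(\theta,u)=\sum_y\frac{(\partial_\theta W(y|\theta,u))^2}{W(y|\theta,u)},\qquad J(W)=\E I(\theta,u).
\]
Draw $y\sim W(\cdot|\theta,u)$, independently of everything else given $(\theta,u)$. Let $\cR(W)$ be the objective when every party takes the Bayes action given $y$, $u$ and its own scalar record. Define
\[
D(B)=\inf\{\cR(W):J(W)\le B\}.
\]
Choosing at random between two channels, and revealing the choice, shows that $D$ is convex. Hence it is continuous on $(0,\infty)$. With $\varphi,\Phi$ the standard normal density and distribution function, put
\begin{equation}\label{eq:m}
m(\eps)=2\sinh(\eps)\,\varphi(\gamma),\qquad\text{where }\Phi(\gamma)=\frac{e^\eps}{1+e^\eps}.
\end{equation}
For example, $m(1)\approx0.78$, and $m(\eps)=\sqrt{2/\pi}\,\eps\,(1+O(\eps^2))$ as $\eps\to0$.

\begin{theorem}[Optimal Bayes risk]\label{thm:main}
Fix $\eps,\nu>0$ and $p_0\ge1$. Let $d\to\infty$ with $N/\sqrt d\to\nu$ and $d^{-p_0}\le\delta\le d^{-1}$. The infimum of $\cR$ over all protocols that give $(\eps,\delta)$-DP to every private client converges to
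\[
D\big(\nu^2m(\eps)^2\big).
\]
For every fixed tolerance, this value is attained within that tolerance by a broadcast protocol that runs in polynomial time.
\end{theorem}

Running time counts real arithmetic, sampling, and evaluations of fixed functions that do not depend on $d$. The theorem extends the conclusion of \cite{amb}, that one global message followed by local personalization is optimal, to general priors and losses and to competition with all private protocols.

\subsection{Global and Local Estimates}
\begin{corollary}[Gaussian prior]\label{cor:gauss}
In Theorem \ref{thm:main}, let $\pi=\cN(0,\sigma_0^2)$ and use squared error. Put $n^*=\sigma_0^{-2}+n_0+\nu^2m(\eps)^2$. The optimal limiting risks can be approached simultaneously, and they are
\[
R_{\rm s}=\frac1{n^*},\qquad R_{\rm np}=\alpha^2\tau^2+\frac{\alpha^4}{n^*},\qquad R_{\rm p}=\alpha^2\tau^2+\frac{\alpha^4}{n^*+1}.
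\]
\end{corollary}

Thus the private clients together are worth $(Nm(\eps))^2/d$ opt-out clients. A private client's own record is worth one more, so personalization is needed for optimality even with homogeneous data ($\tau=0$).

\subsection{Privacy-Utility Trade-off}
\textbf{Opting out:} If one private client opts out, $n^*$ increases by one and the client moves from the formula for $R_{\rm p}$ to the formula for $R_{\rm np}$. Its own risk is unchanged, while the other risks fall. The personal incentive to opt out observed in \cite{amb} therefore vanishes at the optimum in this limit.

\textbf{Gaussian noise:} Consider a Gaussian mechanism, such as \textsc{FedHDP} with clipped updates. To be $(\eps,\delta)$-DP, its ratio of sensitivity to noise must be $O(\eps/\sqrt{\log(1/\delta)})$. The remark ending Appendix \ref{app:lower} shows that this ratio replaces $m(\eps)$ in our lower bound. In Corollary \ref{cor:gauss}, such a mechanism loses the entire term $\nu^2m(\eps)^2$, for every fixed $\nu$. This is consistent with \cite{su}, because we require accuracy only under the model.

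\textbf{The role of the prior:} Privacy holds for all inputs, yet $J(W)$ is an average over the prior. A channel that is constant in $\theta$ near an atom of $\pi$ pays nothing there. In the extreme case of a finitely supported prior, $D(B)$ equals the risk with $\theta$ known, for every $B>0$. So the best channel is in general not additive noise.

\subsection{Extension to Multiple Privacy Levels}
\begin{theorem}[Several levels]\label{thm:multi}
Suppose that $(\nu_l+o(1))\sqrt d$ clients require $(\eps_l,\delta)$-DP, for finitely many levels $l$ with $\nu_l,\eps_l>0$, and let $\delta$ be as in Theorem \ref{thm:main}. Put $\bar\eps=\max_l\eps_l$ and
\[
\beta_+=\sum_l\nu_l\,m(\eps_l),\qquad\beta_-=m(\bar\eps)\sum_l\nu_l\frac{e^{\eps_l}-1}{e^{\bar\eps}-1}.
\]
Every limit point of the optimal risk lies in $[D(\beta_+^2),D(\beta_-^2)]$. As $\bar\eps\to0$, both $\beta_+$ and $\beta_-$ equal $(1+O(\bar\eps))\sqrt{2/\pi}\sum_l\nu_l\eps_l$.
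\end{theorem}

\section{\textsc{FedSteer}: Federated Averaging with Steered Privacy Loss}\label{sec:alg}
With fixed averaging weights, a client's privacy loss is nearly Gaussian. Its standard deviation must then be far below $\eps$, and on typical outputs most of the budget is unused. Algorithm \ref{alg} instead releases the coordinates in rounds. It keeps a secret running estimate $L_i$ of each client's realized loss and gives the client weight proportional to $g(L_i)$, where $g$ vanishes near $\pm\eps$.

We choose $g$ so that the \emph{square} of the total weight $A=\sum_ig(L_i)$ falls by at most the Fisher information released, up to small errors. Initially $A$ is almost $Nm(\eps)$. The weight therefore lasts for all $d$ coordinates when $dJ(W)<(Nm(\eps))^2$.

The difficulty is that removing one client changes the weights of all the others. We show that this effect is negligible when the centered records are nearly orthogonal. Steps 1--3 enforce that condition on arbitrary inputs. They delete correlated records \emph{in pairs}, so that neighboring inputs leave sets of survivors that differ in exactly one client. No constant factor in $\eps$ is lost.

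In the algorithm, $T=\lceil\log^2d\rceil$, and $\cB_1,\dots,\cB_T$ partition $[d]$ into blocks whose sizes differ by at most one. Each $\Lap(b)$ is fresh Laplace noise of scale $b$. Matrix norms are operator norms unless marked $F$ for Frobenius, and $[\cU]$ denotes restriction to the clients in $\cU$.

\begin{algorithm}[ht]
\caption{\textsc{FedSteer}}\label{alg}
\textit{Inputs:} $u$, the records of the $n$ private clients that are present, a channel $W$, a function $g$, and constants $\nu,K,\kappa$.
\begin{enumerate}
\itemsep0.2em
\item Clip every entry of every $x_i$ to $[-K,K]$. Let $c=\sum_ix_i/\max(n,\nu\sqrt d/2)$, and let $V$ have rows $v_i=x_i-c$. Halt if $\|V\|/\sqrt d+\Lap(\log d)>\log^3d$.
\item For each $t$, form matrices $G^t,H^t$ with zero diagonal and, for $i\ne j$,
\[
G^t_{ij}=\frac1d\sum_{k\in\cB_t}v_{ik}v_{jk},\qquad H^t_{ij}=\frac1d\sum_{k\in\cB_t}I(c_k,u_k)v_{ik}v_{jk}.
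\]
For each pair draw an independent Poisson count with mean
\[
\lambda_{ij}=d^{1/10}\Big(d^{-4/5}+\sum_t\big[(G^t_{ij})^2+(H^t_{ij})^2\big]\Big).
\]
Scan the pairs in a fixed order. If a pair has a positive count and both its clients remain, delete both. Let $\cU$ be the set of survivors.
\item Halt if $\max_t\|G^t[\cU]\|+\Lap(d^{-1/40})>2/T$.
\item Set $L_i=0$ for $i\in\cU$. For $t=1,\dots,T$:
\begin{itemize}
\itemsep0em
\item Let $A=\sum_{i\in\cU}g(L_i)$. Halt if $A+\Lap(d^{2/5})<3\kappa\sqrt d$.
\item Let $w_i=g(L_i)/\max(A,\kappa\sqrt d)$. For $k\in\cB_t$, let $\hat\theta_k=\sum_{i\in\cU}w_ix_{ik}$ and draw $y_k\sim W(\cdot|\hat\theta_k,u_k)$ independently.
\item With $S_k=\partial_\theta\log W(y_k|\hat\theta_k,u_k)$, $I_k=I(\hat\theta_k,u_k)$ and $e_{ik}=x_{ik}-\hat\theta_k$, update
\[
L_i\leftarrow L_i+w_i\sum_{k\in\cB_t}S_ke_{ik}+\tfrac12w_i^2q_i,\qquad q_i=\sum_{k\in\cB_t}I_ke_{ik}^2.
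\]
\end{itemize}
\end{enumerate}
\textit{Output:} Broadcast $(y,u)$, with a default symbol for each $y_k$ not drawn. Each party applies its Bayes rule for $W$ to every coordinate.
\end{algorithm}

\textbf{Remark:} Several ingredients have precedents. Per-client filters are due to Feldman and Zrnic \cite{fz}, and filters based on the realized loss are studied in \cite{tvc}. Our screening follows the pattern of propose-test-release \cite{dl} and FriendlyCore \cite{fc}, and its stability is the standard alternating-path property of greedy matching. The extremal likelihood ratio behind \eqref{eq:m} has the two-level shape of optimal local randomizers \cite{aft}. The identity behind $g$ is the one used in the martingale proof of Gaussian isoperimetry \cite{bm}. The lower bound sharpens the score attack \cite{dssuv,cwz}, and its treatment of separate messages is related to de Finetti arguments for non-signalling systems \cite{bh}.

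\section{Conclusion}
With order $\sqrt d$ private clients and finitely many opt-outs, personalized FL reduces exactly to the design of a scalar channel under an average Fisher information constraint. One broadcast is optimal, and the privacy level enters only through $m(\eps)$. Weighted averaging reaches this optimum once the weights respond to realized privacy loss. The exact constant for several privacy levels that are not small remains open.

\appendix
\section*{Appendix: Organization \& Conventions}
Appendix \ref{app:lower} proves the lower bound. Appendix \ref{app:upper} analyzes \textsc{FedSteer} and completes the proofs of the results in Section \ref{sec:main}. Appendix \ref{app:lim} lists limitations.

It suffices to treat finite action sets. For squared error, clip each action to $[-\Gamma,\Gamma]$ and round it to a grid of mesh $1/\Gamma$. For a target $z$, the root mean squared error grows by at most $\|(|z|-\Gamma)_+\|_{L^2}+1/\Gamma$. This tends to zero as $\Gamma\to\infty$, uniformly over protocols and channels. With finitely many actions $\max_a\ell(\cdot,a)$ is integrable, so changing the actions on an event of vanishing probability changes the risk by a vanishing amount.

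\section{Lower Bound for All Protocols}\label{app:lower}
\subsection{The Contribution of One Client}
Fix $\eps>0$ and write $m=m(\eps)$. For $Q\in[e^{-\eps},e^\eps]$ define
\[
M(Q)=2\sinh(\eps)\,\varphi\Big(\Phi^{-1}\Big(\frac{Q-e^{-\eps}}{2\sinh\eps}\Big)\Big),
\]
which vanishes at both endpoints. Let $Z\sim\cN(0,1)$. By the Neyman--Pearson lemma, $M(Q)$ is the maximum of $\E[qZ]$ over random variables $q\in[e^{-\eps},e^\eps]$ with mean $Q$. Differentiation gives
\begin{equation}\label{eq:ode}
M(1)=m,\qquad M'(1)=\gamma,\qquad MM''=-1.
\end{equation}

\begin{lemma}[Tangent bound]\label{lem:tangent}
$M(Q)^2/Q\le m^2+m(2\gamma-m)(Q-1)$ for all $Q\in[e^{-\eps},e^\eps]$.
\end{lemma}
\begin{proof}
We first show that $\gamma\le m\le2\gamma$ and $m<\gamma+1$. The normal hazard rate $h=\varphi/(1-\Phi)$ satisfies $0<h'<1$, and $m=h(\gamma)-h(-\gamma)$. Hence $m\le2\gamma$ and $m<h(0)+\gamma<1+\gamma$. With $s=2\Phi(\gamma)-1$ we also have $m=4s\varphi(\gamma)/(1-s^2)$. As a function of $\gamma$, the quantity $4s\varphi(\gamma)/\gamma-(1-s^2)$ tends to zero at infinity and has derivative $4\varphi(\gamma)(2\gamma\varphi(\gamma)-s)/\gamma^2\le0$. It is therefore nonnegative, which gives $m\ge\gamma$.

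Let $f(Q)=Q[m^2+m(2\gamma-m)(Q-1)]-M(Q)^2$. By \eqref{eq:ode}, $f(1)=f'(1)=0$ and
\[
f''(Q)/2=m(2\gamma-m)+1-M'(Q)^2,\qquad f''(1)/2=1-(m-\gamma)^2>0.
\]
Since $M'$ is monotone, $\{f''\ge0\}$ is an interval containing $1$, and $f\ge0$ on it. On the two remaining intervals $f$ is concave. Finally, $0\le2\gamma-m\le m$ gives $f(e^{\pm\eps})\ge0$. So $f\ge0$ everywhere.
\end{proof}

\begin{lemma}[One client]\label{lem:one}
Let $z\sim\cN(0,I_d)$. Suppose that, for every $z$, the law $P_z$ of $Y$ given $z$ and a fixed law $P_\bot$ satisfy both $(\eps,\delta)$ inequalities. Then:
\begin{enumerate}
\itemsep0em
\item[(a)] For every $\psi$ with values in $[-K,K]^d$,
\[
\E\langle\psi(Y),z\rangle\le m\big(\E\|\psi(Y)\|^2+3\delta dK^2\big)^{1/2}+3\delta dK.
\]
\item[(b)] The total variation distance between the law of $(z_k,Y)$ and the product of its marginals, averaged over $k$, is at most $\sqrt{\eps/(2d)}+3\delta$.
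\end{enumerate}
\end{lemma}
\begin{proof}
First let $\delta=0$. Put $q(z,y)=(dP_z/dP_\bot)(y)\in[e^{-\eps},e^\eps]$ and $Q(y)=\E_zq(z,y)$. For each $y$, we have $\E_z[q\langle\psi(y),z\rangle]\le\|\psi(y)\|M(Q(y))$. By Cauchy--Schwarz,
\[
\E\langle\psi(Y),z\rangle\le\Big(\int\|\psi\|^2Q\,dP_\bot\Big)^{1/2}\Big(\int\frac{M(Q)^2}{Q}\,dP_\bot\Big)^{1/2}.
\]
The first integral is $\E\|\psi(Y)\|^2$. The second is at most $m^2$ by Lemma \ref{lem:tangent}, because $\int Q\,dP_\bot=1$. For (b), the mutual information between $z$ and $Y$ is at most $\E\,\mathrm{KL}(P_z\|P_\bot)\le\eps$. The $z_k$ are independent, so their mutual informations with $Y$ sum to at most $\eps$. Apply Pinsker's inequality.

For $\delta>0$, discard the part of $P_z$ that is singular to $P_\bot$, and clip the density to $[e^{-\eps},e^\eps]$. This removes mass at most $\delta$ and adds mass at most $\delta$. Restore total mass one by interpolating the density towards the constant $e^\eps$ or $e^{-\eps}$. The resulting law satisfies the hypothesis with $\delta=0$ and is within $3\delta$ of $P_z$ in $L^1$. Both claims follow, using $|\langle\psi,z\rangle|\le K\|z\|_1$ and $\E\|z\|_1\le d$.
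\end{proof}

\subsection{From a Protocol to a Scalar Channel}
In this subsection $N\asymp\sqrt d$ and $\delta\le1/d$. Client $i$ has $(\eps_i,\delta)$-DP, the $\eps_i$ are bounded, and $(\sum_im(\eps_i))^2/d\to B>0$.

\begin{lemma}[Score bound]\label{lem:score}
Let $\cS$ be a set of private clients. Let $Y_1,\dots,Y_d$ be functions of the records of $\cS$ and of the outputs of $\cS$, the server and the opt-out clients. With $Z_k=\sum_{i\notin\cS}(x_{ik}-\theta_k)$, summed over private clients,
\[
\frac1d\sum_k\E\big(\E[Z_k|Y_k,\theta_k,u_k]\big)^2\le B+o(1),
\]
uniformly over the protocol, $\cS$ and the functions.
\end{lemma}
\begin{proof}
Put $K=\sqrt N\log d$. Let $\psi_k$ be the conditional expectation in the statement, replaced by zero when its absolute value exceeds $K$. By Jensen's inequality, this lowers its second moment by at most $4\E(|Z_k|-K/2)_+^2=o(1)$.

Put $F=\E\|\psi\|^2/d$. Then $dF=\E\langle\psi,Z\rangle=\sum_{i\notin\cS}\E\langle\psi,x_i-\theta\rangle$. Given $\theta$ and all records except $x_i$, the vector $\psi$ is a function of the outputs of parties other than $i$. Lemma \ref{lem:one}(a) and Jensen's inequality give
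\[
F\le\frac{\sum_im(\eps_i)}{\sqrt d}\,(F+3\delta K^2)^{1/2}+3N\delta K.
\]
Since $\delta K^2\to0$ and $N\delta K\to0$, we get $F\le B+o(1)$.
\end{proof}

\begin{proposition}[Converse]\label{prop:conv}
Every sequence of such protocols has $\liminf\cR\ge D(B)$.
\end{proposition}
\begin{proof}
We assemble the actions of a few clients into a table that any client could use. Partition $[-\Gamma,\Gamma]$ into $n$ equal cells, with $n$ a power of two, and fix $s>n$. We will let $d$, $s$, $n$ and $\Gamma$ tend to infinity in that order.

Choose a uniformly random coordinate and a uniformly random ordered tuple $\cS$ of $s$ distinct private clients. From now on all variables refer to that coordinate. Let $(x_i,a_i)_{i\le s}$ be the records and actions of $\cS$, and let $a_0$ list the actions of the server and the opt-out clients. The joint law is invariant under permutations of $1,\dots,s$. Given $(\theta,u)$, the $x_i$ are i.i.d.\ $\cN(\theta,1)$.

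\emph{Step 1: actions hardly depend on the other chosen records.} Apply Lemma \ref{lem:one}(b) to client $i$, given the full parameter vector and all other records. It shows that averaging over $x_i$ changes the conditional law of $(a_j)_{j\ne i}$ given $(\theta,u,x_1,\dots,x_s)$ by $o(1)$ in $L^1$. These averaging operators are $L^1$ contractions. Applying them one at a time gives, for every $F\subseteq[s]$,
\begin{equation}\label{eq:ns}
\Pr(a_0,a_F|\theta,u,x_1,\dots,x_s)-\Pr(a_0,a_F|\theta,u,x_F)\to0\quad\text{in }L^1\text{ as }d\to\infty.
\end{equation}

\emph{Step 2: the table.} Let $j(r)$ be the first index whose record lies in cell $r$. Put
\[
Y=(a_0,a_{j(1)},\dots,a_{j(n)}),\qquad\xi=(x_{j(1)},\dots,x_{j(n)}),
\]
and set both to a failure symbol if some cell is empty. The failure probability $p$ decays exponentially in $s$, uniformly for $|\theta|\le2\Gamma$. Given $(\theta,u)$ and no failure, the entries of $\xi$ are independent, and each has the law $\cN(\theta,1)$ conditioned on its cell.

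Draw $\tilde Y$ from the kernel $\Pr(a_0,a_1,\dots,a_n|\theta,u,x_1,\dots,x_n)$ evaluated at $\xi$, and let $\tilde Y$ fail when $\xi$ does. By \eqref{eq:ns} and permutation invariance, we can couple the two tables given $(\theta,u,x_1,\dots,x_s)$ so that $\Pr(Y\ne\tilde Y)\to0$ as $d\to\infty$.

\emph{Step 3: risk.} Let $W_0(\cdot|\theta,u)$ be the conditional law of $Y$. In the scalar problem, let the server and the opt-out clients use entry $0$ of the table. Let a private client whose record lies in cell $r$ use entry $r$. Use a default action in all other cases.

Apply \eqref{eq:ns} with $F$ empty or a singleton. Given $(\theta,u)$ and no failure, and up to a vanishing error, entry $0$ has the law of $a_0$, and entry $r$ has the law of $a_1$ conditioned on $x_1$ lying in cell $r$. Let $\bar\ell(\theta,x,a)$ be a client's expected loss given $\theta$ and its record $x$. The protocol has $R_{\rm p}=\E\bar\ell(\theta,x_1,a_1)$. The table has the same expression with $\bar\ell$ averaged over the cell of $x_1$. By martingale convergence, these averages tend to $\bar\ell$ in $L^1$ on $\{|x|\le\Gamma\}$ as $n\to\infty$. The other risks depend only on the law of $(\theta,u,a_0)$. So the table has objective at most $\cR+o(1)$ in the iterated limit.

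\emph{Step 4: cost.} The kernel $W_0$ is the integral of a $[0,1]$-valued function of $u$ and the $N$ private records against their density $\prod_i\varphi(x_i-\theta)$. It thus has bounded derivatives of every order. Its score is $\E[Z_\cS+Z|Y,\theta,u]$, where $Z_\cS$ and $Z$ are the sums of $x_i-\theta$ inside and outside $\cS$. By Lemma \ref{lem:score} and Jensen's inequality, the term from $Z$ has second moment at most $B+o(1)$.

For the term from $Z_\cS$, restrict to $|\theta|\le2\Gamma$. Replacing $Y$ by $\tilde Y$ changes its $L^2$ norm by $o(1)$. Indeed, the minimum mean squared error for a bounded variable is continuous in total variation, and $Z_\cS\sim\cN(0,s)$ is approximated by bounded variables uniformly in $d$. By Jensen's inequality we may then replace $\tilde Y$ by $\xi$, which leaves the Fisher information of $\xi$. The failure indicator contributes at most $\sqrt{3s^2p}/(1-p)\to0$. Each entry contributes its variance within its cell, which is at most $\Gamma^2/n^2$. Hence
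\[
\E\big[I_{W_0}\mathbf 1\{|\theta|\le2\Gamma\}\big]\le\big(\sqrt B+\Gamma/\sqrt n\big)^2+o(1).
\]

Take a smooth $f$ that equals $0$ on $[-\Gamma,\Gamma]$ and $\pi/2$ outside $[-2\Gamma,2\Gamma]$, with $|f'|\le2/\Gamma$. Replace $Y$ by a new erasure symbol with probability $\sin^2f(\theta)$. The Fisher information becomes $\cos^2(f)I_{W_0}+4f'^2$. Then, with probability $1/\Gamma$, replace the output by a uniform symbol; this cannot increase Fisher information. We obtain a channel with cost at most $B+o(1)$ and objective at most $\cR+o(1)$. Continuity of $D$ completes the proof.
\end{proof}

\textbf{Remark:} Suppose also that $\mathrm{KL}(P_z\|P_\bot)\le\mu^2/2$ in Lemma \ref{lem:one}, as for a Gaussian mechanism with sensitivity-to-noise ratio $\mu$. The Donsker--Varadhan inequality gives $\E[b\langle\psi,z\rangle-b^2\|\psi\|^2/2]\le\mu^2/2$ for every $b>0$. Thus Lemma \ref{lem:one}(a) holds with $\mu$ in place of $m$. If $\mu\to0$ for all clients, Proposition \ref{prop:conv} then holds with every $B>0$.

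\section{Theoretical Derivations for \textsc{FedSteer}}\label{app:upper}
\subsection{Choice of Parameters}
\begin{lemma}[Weight function]\label{lem:g}
For every $b>0$ there is a smooth $g\ge0$, compactly supported in $(-\eps,\eps)$, with $g(0)\ge m(\eps)-b$ and $g\,(g'+g'')\ge-1$.
\end{lemma}
\begin{proof}
Take a smooth convex $\chi$ that vanishes near $0$, with $0\le\chi'\le1$ and $s-b\le\chi(s)\le s$ for $s\ge0$. Put $\tilde M=\chi\circ M$ and $g(L)=e^{-L}\tilde M(e^L)$, extended by zero. Then $g'+g''=e^L\tilde M''(e^L)$. By \eqref{eq:ode},
\[
g\,(g'+g'')=\tilde M\tilde M''\ge\chi(M)\chi'(M)M''=-\chi(M)\chi'(M)/M\ge-1.\qedhere
\]
\end{proof}

Let $B=\nu^2m(\eps)^2$ and fix a tolerance $\iota>0$. Choose a channel with $J(W)<B$ and $\cR(W)<D(B)+\iota$. Let $\mu(\theta)$ be the mean of a $\cN(\theta,1)$ variable clipped to $[-K,K]$. By dominated convergence we can fix $K$ so large that
\[
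J_K:=\E I(\mu(\theta),u)<B,
\]
and so that the Bayes rules for $W$ have objective below $D(B)+\iota$ when $y\sim W(\cdot|\mu(\theta),u)$. Then choose $g$ from Lemma \ref{lem:g} and $\kappa>0$ such that
\begin{equation}\label{eq:par}
\nu^2g(0)^2-J_K>25\kappa^2,\qquad g(L)=0\text{ for }|L|\ge\eps-5\kappa.
\end{equation}

Throughout, $N=O(\sqrt d)$. Constants $C$ may depend on the choices above and on $\sup N/\sqrt d$, but not on $d$ or the input. A probability is \emph{negligible} if it is $O(d^{-p})$ for every $p$, uniformly over inputs. Two laws are \emph{$b$-close} if, under each of them, their log-likelihood ratio lies in $[-b,b]$ except with negligible probability. Write $\eta=d^{-1/20}\log d$, let $V_t$ consist of the columns of $V$ in $\cB_t$, and let $\circ$ be the entrywise product.

\subsection{Privacy of the Aggregation}
The transcript of Step 4 consists of its noisy test values and the symbols $y_k$.

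\begin{lemma}[Nearly orthogonal records]\label{lem:core}
Let $\cU$ be a set of clients with clipped records. Suppose that for some center $c\in[-K,K]^d$ and every $t$,
\begin{equation}\label{eq:orth}
\|V_t[\cU]\|^2\le Cd/T,\qquad\text{every row of }H^t[\cU]\text{ has Euclidean norm at most }\eta.
\end{equation}
Then for each $i\in\cU$, the transcripts of Step 4 on $\cU$ and on $\cU'=\cU\setminus\{i\}$ are $(\eps-3\kappa)$-close.
\end{lemma}
\begin{proof}
The state of each run is a deterministic function of the transcript. Evaluate both along the same transcript, and use primes for the run on $\cU'$. Until the last paragraph, the transcript has the law $P$ of the run on $\cU$.

Let $\Delta_t=(L_j-L'_j)_{j\in\cU'}$ at the start of round $t$. Call round $t$ \emph{good} if all earlier rounds are good, $\|\Delta_t\|\le1$, $A\ge2\kappa\sqrt d$, and its test passes. This is decided before its symbols are drawn.

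\emph{Step 1: deterministic bounds in a good round.} All vectors over coordinates are restricted to $\cB_t$. We have $|A-A'|\le C(1+\sqrt N\|\Delta_t\|)$, so $A'\ge\kappa\sqrt d$. Both weight vectors therefore sum to one, with entries $O(d^{-1/2})$ and norm $O(d^{-1/4})$. Let $b=(w_j-w'_j)_{j\in\cU'}$. Then
\begin{equation}\label{eq:rho}
\rho:=\sqrt d\,\|b\|\le C(\|\Delta_t\|+d^{-1/4}).
\end{equation}
By \eqref{eq:orth}, $\|\hat\theta-c\|\le Cd^{1/4}/\sqrt T$. So the matrix $E$ with rows $e_j$, $j\in\cU'$, has $\|E\|\le C\sqrt{d/T}$. Since $\sum_{j\in\cU}w_je_j=0$,
\[
h:=\hat\theta-\hat\theta'=f+r,\qquad f=w_ie_i,\qquad r=E^\top b.
\]
Here $f$ is the direct effect of client $i$, and $r$ is its effect through the other weights. They satisfy $\|f\|_\infty\le C/\sqrt d$, $\|r\|\le C\rho/\sqrt T$ and $\|h\|\le C/\sqrt T$.

With $I=(I_k)_k$, we claim that
\begin{equation}\label{eq:cross}
\|E(I\circ f)\|\le C\eta\sqrt d.
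\end{equation}
Put $\tilde v_k=I(c_k,u_k)v_{ik}$. Then $\|I\circ e_i-\tilde v\|\le C\|\hat\theta-c\|\le Cd^{1/4}$, and
\[
(E\tilde v)_j/d=H^t_{ji}-\sum_{l\in\cU}w_l\langle v_l,\tilde v\rangle/d.
\]
The sum does not depend on $j$ and has absolute value at most $\|w\|\eta+Cd^{-1/2}$. Hence $\|E(I\circ e_i)\|\le Cd(\eta+d^{-1/4})$. Multiplying by $w_i$ gives \eqref{eq:cross}.

\emph{Step 2: the other clients' losses stay close.} Let $\dot S_k=\partial_\theta^2\log W(y_k|\hat\theta_k,u_k)$. Given the past, each of the families $(S_k)_k$ and $(\dot S_k+I_k)_k$ is independent, bounded and centered. A linear combination with coefficient vector $a$ is thus sub-Gaussian, with $L^p$ norm at most $C_p\|a\|$. Fix $p\ge2$. Using $e'_j=e_j+h$, the update rule gives
\[
\Delta_{t+1}-\Delta_t=b\circ(ES)+w'\circ\big(E(S-S')\big)-w'\langle h,S'\rangle+\tfrac12\big(w_j^2q_j-w_j'^2q_j'\big)_{j\in\cU'}.
\]
We bound the conditional $L^p$ norm of the Euclidean length of each term.
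\begin{itemize}
\itemsep0em
\item The first term is centered. By Minkowski's inequality its norm is at most $C_p\|b\|\sqrt{d/T}=C_p\rho/\sqrt T$.
\item For the second, write $S_k-S'_k=-I_kf_k+(\dot S_k+I_k)f_k+O(|r_k|+f_k^2)$. The first part contributes $C\eta$ by \eqref{eq:cross}. The second part gives a vector whose entries have $L^p$ norm at most $C_p/\sqrt d$, so it contributes $C_pd^{-1/4}$. The remainder contributes $C(\rho/T+d^{-1/2})$.
\item Since $\langle h,S'\rangle=\langle h,S\rangle+O(\|h\|^2)$, the third term contributes $C_pd^{-1/4}$.
\item Since $q_j,q'_j\le Cd/T$ and $|q_j-q'_j|\le C\|h\|_1\le C\sqrt d$, the fourth contributes $C(\rho/T+d^{-1/4})$.
\end{itemize}

Freeze $\Delta_t$ at the first round that is not good, and let $X_t$ be the $L^p$ norm of $\|\Delta_t\|$. Martingale differences $\zeta_t$ in a Hilbert space satisfy $\|\sum\zeta_t\|_{L^p}^2\le C_p\sum\|\zeta_t\|_{L^p}^2$, with $C_p$ independent of the dimension \cite{pin}. Apply this to the first term and the triangle inequality to the others. With \eqref{eq:rho} and Cauchy--Schwarz, we obtain
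\[
X_t^2\le\frac{C_p}T\sum_{s<t}X_s^2+C_pT^2\eta^2.
\]
Gronwall's inequality gives $X_t\le C_pT\eta$. As $p$ is arbitrary, $\|\Delta_t\|\le1$ for all $t$ except with negligible probability.

\emph{Step 3: $L_i$ tracks the true loss.} By Taylor's theorem, the log-likelihood ratio of the symbols of a good round is
\[
\langle S,f+r\rangle-\tfrac12\sum_k\dot S_kf_k^2+O\Big(\sum_k\big(|f_k|^3+|f_kr_k|+r_k^2\big)\Big).
\]
The increment of $L_i$ is $\langle S,f\rangle+\frac12\sum_kI_kf_k^2$. Their difference has conditional $L^p$ norm at most $C_p(\rho+d^{-1/2})$. Summed over good rounds, it has $L^p$ norm at most $C_pT^2\eta$. While $\|\Delta_t\|\le1$, each test adds at most $|A-A'|d^{-2/5}\le Cd^{-3/20}$ in absolute value. So the running log-likelihood ratio stays within $\kappa$ of $L_i$, except with negligible probability.

By Hoeffding's inequality, an increment of $L_i$ exceeds $\kappa$ in absolute value with probability at most $2e^{-T/C}$, which is negligible. By \eqref{eq:par}, $L_i$ moves only when $|L_i|<\eps-5\kappa$. Hence $|L_i|\le\eps-4\kappa$ throughout, except with negligible probability.

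Say that the transcript \emph{fails} at the first test or block after which one of three things holds: the running log-likelihood ratio exceeds $\eps-3\kappa$ in absolute value, $\|\Delta_t\|>1$, or a test has passed with $A<2\kappa\sqrt d$. The last event has probability at most $Te^{-\kappa d^{1/10}}$. We have shown that $P(\text{fail})$ is negligible.

\emph{Step 4: the other direction.} Let $P'$ be the law of the run on $\cU'$. Every step up to and including a failure is a test with $\|\Delta_t\|\le1$ or a block of a good round. In the latter case $\|h\|\le C/\sqrt T$. By Hoeffding's inequality under $P'$, each such step has log-likelihood ratio in $[-1,1]$ except with negligible probability. Changing measure on the transcript stopped at failure gives $P'(\text{fail})\le e^{\eps+1}P(\text{fail})$ plus a negligible term.
\end{proof}

\subsection{Privacy on Arbitrary Inputs}
\begin{lemma}[\textsc{FedSteer} privacy]\label{lem:priv}
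The broadcast of Algorithm \ref{alg} is $(\eps,\delta)$-DP for every private client, with negligible $\delta$.
\end{lemma}
\begin{proof}
Compare an input with the one in which client $i$ is absent, marked by primes. Extend the transcript by the test values of Steps 1 and 3 and by all the Poisson counts. In the primed run, also draw counts for the pairs containing $i$, with the unprimed means, and ignore them. It suffices to show that the extended transcripts are $\eps$-close.

\emph{The first test.} We have $\|c-c'\|_\infty\le C/\sqrt d$, so $\|V\|$ and $\|V'\|$ differ by at most $C\sqrt d$. The test therefore costs $C/\log d\le\kappa$. If either norm exceeds $2\sqrt d\log^3d$, both runs halt except with negligible probability. Assume that neither does.

\emph{The counts.} Restrict all matrices to the clients present in both inputs. Then $\|V-V'\|_F\le Cd^{1/4}$, $\|V'\|_F\le\sqrt N\|V'\|$, and $|I(c_k,u_k)-I(c'_k,u_k)|\le C/\sqrt d$. Expanding the products gives
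\begin{equation}\label{eq:frob}
\|G^t-G'^t\|_F+\|H^t-H'^t\|_F\le Cd^{-1/4}\log^6d.
\end{equation}
For a single pair, the changes in its $2T$ entries sum to at most $C/\sqrt d$. The quantity $\sqrt{\lambda_{jl}}$ is at least $d^{1/20-2/5}$ and is a $d^{1/20}$-Lipschitz function of those entries. So the numbers $z_{jl}=\log(\lambda_{jl}/\lambda'_{jl})$ satisfy
\[
|z_{jl}|\le Cd^{-1/10},\qquad\sum\lambda_{jl}z_{jl}^2\le C\sum\Big(\sqrt{\lambda_{jl}}-\sqrt{\lambda'_{jl}}\Big)^2\le d^{-1/3}.
\]
At $s=\pm d^{1/20}$, the log-likelihood ratio of the counts has logarithmic moment generating function
\[
\sum\lambda_{jl}\big(e^{sz_{jl}}-1-s(1-e^{-z_{jl}})\big)\le Cs^2d^{-1/3}\le1.
\]
By Markov's inequality and symmetry, the two laws of the counts are $\kappa$-close.

\emph{The survivors.} Fix the counts. The two sets of remaining clients always differ in exactly one element. Initially it is $i$. A pair that avoids the current extra element is treated identically in both runs. If the extra element is deleted together with some $j$, then $j$ becomes the extra element of the other run. Thus one of $\cU,\cU'$ is the other plus one client.

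For a client $j$, let $\Lambda_j$ be the running sum of $\lambda_{jl}$ over the pairs scanned while both $j$ and $l$ remained. Client $j$ survives such a pair with probability $e^{-\lambda_{jl}}$, so $\mathbf 1\{j\text{ remains}\}e^{\Lambda_j}$ is a martingale of mean one. Except with negligible probability, every survivor $j$ thus has $\sum_{l\in\cU\setminus\{j\}}\lambda_{jl}\le\log^2d$. All rows of $G^t[\cU]$ and $H^t[\cU]$ then have norm at most $\eta$. The same holds for the primed run. Since the counts are $\kappa$-close, both statements hold under both laws.

\emph{The second test.} Removing the extra client from the larger set changes its statistic by at most $\eta$. By \eqref{eq:frob}, switching the center changes it by $o(\eta)$. The test therefore costs at most $2\eta d^{1/40}\le\kappa$. If either statistic exceeds $3/T$, both runs halt except with negligible probability.

Otherwise the larger set, with its own center, satisfies \eqref{eq:orth}, because the diagonal entries of $V_tV_t^\top$ are at most $4K^2|\cB_t|$. Step 4 does not use the center, so by Lemma \ref{lem:core} it costs $\eps-3\kappa$. The four costs sum to at most $\eps$.
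\end{proof}

\subsection{Accuracy of the Global and Local Estimates}
\begin{lemma}[\textsc{FedSteer} accuracy]\label{lem:acc}
Let the records follow the model, and give Algorithm \ref{alg} those of a fixed set of $n$ private clients, where $n/\sqrt d\to\nu$. If all parties decode the broadcast, then $\limsup\cR\le D(B)+\iota$.
\end{lemma}
\begin{proof}
\emph{Screening keeps almost everyone.} Let $Z$ have entries $x_{jk}-\mu(\theta_k)$, after clipping. Its columns are i.i.d., centered and sub-Gaussian with a bounded constant. Their covariance is $s^2I_n$ with $s^2\le1$, since clipping is $1$-Lipschitz. The sample covariance bound for sub-Gaussian vectors \cite[Remark 5.40]{ver} states that
\[
\big\|Z_tZ_t^\top-s^2|\cB_t|I_n\big\|\le C\sqrt{n|\cB_t|}=o(d/T)
\]
with probability at least $1-2e^{-n}$. Now $V_t=\Pi Z_t$, where $\Pi$ is the centering projection, whose off-diagonal part has norm at most one. Hence $\|V\|^2\le2d$ and $\|G^t\|\le(1+o(1))/T$. Steps 1 and 3 pass with probability $1-o(1)$.

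The summands of $G^t_{jl}$ and $H^t_{jl}$ are bounded and independent over $k$. They have mean $O(1/n)$, by exchangeability of the clients and $\sum_lv_{lk}=0$. So $\E\sum_t[(G^t_{jl})^2+(H^t_{jl})^2]\le C/d$, and the expected total count is $O(d^{3/10})$. Thus $|\cU|/\sqrt d\to\nu$ in probability.

\emph{The weights last for all rounds.} Run Step 4 without its tests, stopping if $A<4\kappa\sqrt d$. Before stopping, the weights sum to one and are $O(d^{-1/2})$. On each block we then have
\begin{equation}\label{eq:near}
\|\hat\theta-\mu(\theta)\|\le\|Z_t\|\,\|w\|\le Cd^{1/4}/\sqrt T.
\end{equation}
Consequently $q_j=\sum_{k\in\cB_t}I(\mu(\theta_k),u_k)Z_{jk}^2+O(d^{3/4})$. By Hoeffding's inequality, with probability $1-o(1)$ over the data, $q_j\le(J_K+o(1))d/T$ for all $j$, all $t$ and all such weights. The matrix $E$ with rows $e_j$ also satisfies $\|E\|\le C\sqrt{d/T}$. Condition on such data and on $\cU$.

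Given the past, the increment of $L_j$ has mean $w_j^2q_j/2$, variance $w_j^2q_j$, and $L^4$ norm $O(T^{-1/2})$. By Taylor's theorem and Lemma \ref{lem:g}, the expected increment of $g(L_j)$ is
\[
\tfrac12w_j^2q_j\,(g'+g'')(L_j)+O(T^{-3/2})\ \ge\ -\frac{q_j\,g(L_j)}{2A^2}-O(T^{-3/2}).
\]
Let $a_t$ be the value of $A/\sqrt d$ in round $t$, which is bounded. Summing over $j$ gives
\[
2a_t\,\E[a_{t+1}-a_t\mid\text{past}]\ge-(J_K+o(1))/T.
\]
The increment of $A$ is $\sum_jg'(L_j)w_j(ES)_j$ plus a remainder of $L^2$ norm $O(\sqrt d/T)$. The sum has variance at most $C\|E\|^2\|w\|^2=O(\sqrt d)$. So $a_{t+1}-a_t$ has conditional variance $O(T^{-2})$.

Sum the inequalities $a_{t+1}^2-a_t^2\ge2a_t(a_{t+1}-a_t)$, and apply Doob's inequality to the martingale part, whose total variance is $O(1/T)$. With probability $1-o(1)$, at all times up to and including the stopping time,
\[
a_t^2\ge\nu^2g(0)^2-J_K-o(1)>16\kappa^2
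\]
by \eqref{eq:par}. So the run does not stop. Every test then has a margin of $\kappa\sqrt d$, and all pass with probability $1-o(1)$.

\emph{Risk.} Generate $y_k$ by inverting its distribution function at an independent uniform variable. Use the same variable to generate $y_k^\circ\sim W(\cdot|\mu(\theta_k),u_k)$. By \eqref{eq:near}, $d^{-1}\sum_k\Pr(y_k\ne y_k^\circ)\to0$. Given $(\theta_k,u_k)$, the symbol $y_k^\circ$ is independent of all records and targets. With these symbols the objective is below $D(B)+\iota$ by the choice of $K$, which proves the lemma.
\end{proof}

\subsection{Optimality of \textsc{FedSteer}}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition \ref{prop:conv} gives the lower bound. A negligible quantity is eventually below $d^{-p_0}$, so Lemmas \ref{lem:priv} and \ref{lem:acc} give the upper bound for every $\iota>0$. Each step of Algorithm \ref{alg} takes polynomial time.
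\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gauss}]
Before seeing $y$, a party has a Gaussian posterior for $\theta$ with a deterministic precision $P$. This is $\sigma_0^{-2}+n_0$ for the server and the opt-out clients, and one more for a private client. Apply the van Trees inequality conditionally on the party's records, and then Jensen's inequality. Every channel of cost at most $B$ leaves mean squared error at least $1/(P+B)$ for $\theta$.

The observation $\theta+\cN(0,1/B)$ attains this for all parties at once. Quantizing it finely, and mixing slightly with a uniform symbol, gives channels of cost at most $B$ whose errors approach the bound. Finally, given $\theta$ and $x_j$, the target $\theta_j$ has law $\cN(\alpha^2\theta+\tau^2x_j,\alpha^2\tau^2)$. A client's risk is therefore $\alpha^2\tau^2$ plus $\alpha^4$ times its error for $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:multi}]
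The lower bound is Proposition \ref{prop:conv}. For the upper bound we use the sampling mechanism of \cite{jyc}. Secretly keep each client of level $l$ with probability $p_l=(e^{\eps_l}-1)/(e^{\bar\eps}-1)$, and run \textsc{FedSteer} with $\eps=\bar\eps$ and $\nu=\sum_l\nu_lp_l$.

Condition on the sampling of the other clients. A client's presence then mixes the output law without it, with weight $1-p_l$, and a law that is $(\bar\eps,\delta)$-indistinguishable from it. Since $1-p_l+p_le^{\bar\eps}=e^{\eps_l}$ and $1-p_l+p_le^{-\bar\eps}\ge e^{-\eps_l}$, the client has $(\eps_l,\delta)$-DP. The number of clients kept, divided by $\sqrt d$, tends to $\nu$ in probability. Lemma \ref{lem:acc} gives the bound $D(\beta_-^2)$. The last assertion follows by expanding \eqref{eq:m} at zero.
\end{proof}

\section{Limitations}\label{app:lim}
The results are asymptotic, and our error terms decay slowly. We have run no experiments and make no claim about \textsc{FedSteer} at practical model sizes. We assume a trusted server, Gaussian records, a known i.i.d.\ prior, and privacy choices that are independent of the data. The constant $m(\eps)$ is for comparison with the empty dataset, and the theorem covers only $N\asymp\sqrt d$.

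For several finite levels, Theorem \ref{thm:multi} leaves a gap outside the high-privacy limit. Our screening does not extend directly to that case, because deleting records in pairs would let a strict client determine whether a more lenient one participates. We do not claim that $\beta_+$ is attainable.

\end{document}
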